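\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Y}{\mathcal Y}\newcommand{\U}{\mathcal U}\newcommand{\V}{\mathcal V}
\newcommand{\KK}{\mathcal K}\newcommand{\G}{\mathcal G}\newcommand{\F}{\mathcal F}
\newcommand{\TT}{\mathcal T}\newcommand{\Sub}{\mathcal S}
\newcommand{\T}{\mathsf T}\newcommand{\Sm}{\mathsf S}
\newcommand{\Th}{\widehat{\mathsf T}}\newcommand{\Tb}{\overline{\mathsf T}}
\newcommand{\pit}{\widetilde\pi}\newcommand{\Mh}{\widehat M}
\newcommand{\DD}{D_{\rm AC}}\newcommand{\EB}{\mathcal E_{\rm Bias}}
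\newcommand{\Hf}{\mathfrak H}\newcommand{\R}{\mathfrak R}
\newcommand{\af}{\mathfrak a}\newcommand{\rf}{\mathfrak r}
\newcommand{\RR}{\mathbb R}\newcommand{\NN}{\mathbb N}
\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}\newcommand{\dd}{\mathrm d}

\title{Sharp and Minimax Error Bounds for Triangular Transport Maps\\ Trained by Conditional MMD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martino, Hosseini, Sagiv and Taghvaei proved that a triangular transport map trained by conditional maximum mean discrepancy (MMD) has average conditional error at most of order $\EB^2+(\log m/m)^{2/(2+\gamma)}+k^{-1/2}$. Here $m$ and $k$ count the target and reference samples, and $\gamma<1$ is the entropy exponent of the class. From the same samples, and under weaker assumptions, we obtain the error $(\EB+Ck^{-1/2})^2+C(\log m/m)^{2/(2+\gamma)}$ for all $\gamma<2$. The reference sampling error is thus squared, and the bias has constant one. Our estimator shares the reference samples among the observations and mixes two maps. We then determine the minimax rate in $m$, $k$ and the number of evaluations of each map, allowing the maps to have larger entropy than their conditional mean embeddings, or even infinite entropy. The upper and lower bounds agree up to constants outside two boundary cases, where they agree up to logarithms. Finally, for sufficiently smooth maps and translation invariant kernels, we show that the exponent of the target sampling error involves only the dimension of the conditioning variable.
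\end{abstract}

\section{Introduction}

Triangular transport reduces conditional sampling to evaluating a map on random noise. Kernel losses are a convenient way to fit such maps, since they need neither densities nor adversarial training, and several error bounds for them have appeared recently \cite{MHST,CFG,HXZ,CGS}. This article addresses the question: \emph{which parts of these bounds are imposed by the problem, and which only by the estimator?}

Let $\nu$ be a target measure on $\Y\times\U$ and $\eta_\V$ a reference measure on $\V$. A map $\T:\Y\times\V\to\U$ defines the triangular map $(y,v)\mapsto(y,\T(y,v))$. For a kernel $K$ on $\U$, its \emph{average conditional estimation error} is
\[
\DD(\T):=\int_\Y \mathrm{MMD}_K^2\big(\nu(\cdot\mid y),\T(y,\cdot)\#\eta_\V\big)\,\nu_\Y(\dd y),
\]
and the bias of a class $\TT$ is $\EB:=\inf_{\T\in\TT}\DD(\T)^{1/2}$. Martino, Hosseini, Sagiv and Taghvaei \cite{MHST} study the minimizer $\Th^{m,n}$ of an empirical loss built from $m$ target samples and $n$ fresh reference samples for each of them. Their main theorem concerns bounded Lipschitz kernels and classes with entropy $O(\delta^{-\gamma}\log(1/\delta))$, $\gamma<1$. It states that, with probability at least $1-2e^{-t}$,
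\begin{equation}\label{eq:old}
\DD(\Th^{m,n})\le C\left(\EB^2+(1+t)^2\Big(\frac{\log m}{m}\Big)^{\frac2{2+\gamma}}+\frac{1+\sqrt t}{\sqrt{mn}}\right).
\end{equation}
For bounded $n$, the last term limits the rate to $m^{-1/2}$. The next example shows that this limit is real for $\Th^{m,n}$, and that the same samples can be used better.

\begin{example}\label{ex}
Let $K(u,u')=uu'$ on $[-1,1]$, let $u$ be a fair sign independent of $y$, and let $v$ be uniform on $[-1,1]^2$. For $\epsilon\in(0,1]$, the maps $\T_1=\operatorname{sign}(v^{(1)})$ and $\T_2=\operatorname{sign}(v^{(2)}+\epsilon)$ have errors $0$ and $\epsilon^2$. With $n=2$, the loss of \cite{MHST} is
\[
\frac1m\sum_{i=1}^m\big(u_i-\T(v_{i1})\big)\big(u_i-\T(v_{i2})\big).
\]
The loss of $\T_2$ minus that of $\T_1$ is an average of bounded i.i.d.\ terms with mean $\epsilon^2$, whose variance tends to $6$ as $\epsilon\to0$. If $\epsilon^2=m^{-1/2}$, the central limit theorem shows that $\T_2$ is selected with probability tending to $\PP(N(0,1)<-1/\sqrt6)>1/3$. The expected error is then of order $m^{-1/2}$.

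Suppose instead that we average each map over all $2m$ reference samples, and select the map whose average is closer to the mean of the $u_i$. A mistake requires one of the three averages to be at least $\epsilon/4$ away from its expectation. The expected error is therefore at most $6\epsilon^2e^{-m\epsilon^2/32}=O(1/m)$, uniformly in $\epsilon$.
\end{example}

\subsection{Samples and evaluations}
Training uses three resources: $m$ target samples, $k$ reference samples, and $N$ evaluations of each candidate map. The estimator $\Th^{m,n}$ has $k=N=mn$, so \eqref{eq:old} cannot tell the last two apart. We keep them separate. Evaluations are the limiting resource when the maps are expensive. Reference samples are limiting when $\eta_\V$ is a prior known only through particles, as in transport-based filtering \cite{AJ}.

\subsection{Overview of main results}

\paragraph{A sharp oracle inequality}
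Theorem~\ref{thm:sharp} gives a mixture $\pit$ of two maps in $\TT$, computed from $m$ target and $k$ reference samples, such that
\begin{equation}\label{eq:new}
\DD(\pit)\le\left(\EB+C\sqrt{\frac{1+t}{k}}\right)^2+C\Big(\frac{\log(em)}{m}\Big)^{\frac2{2+\gamma}}+\frac{Ct}m
\end{equation}
with probability at least $1-3e^{-t}$, for every $\gamma<2$. For a well-specified parametric class and $k=2m$, the rate improves from $m^{-1/2}$ to $\log m/m$. The bound \eqref{eq:new} uses $mk$ evaluations per map. With only $mn$ evaluations it holds after adding $C\sqrt{(1+t)/(mn)}$.

\paragraph{The minimax rate}
Let $\gamma$ be the entropy exponent of the conditional mean embeddings, and $\beta\in[\gamma,\infty]$ that of the maps. Theorems~\ref{thm:all} and~\ref{thm:lower} show that, for $N=mn$ and with logarithms omitted, the minimax error in the well-specified case is
\begin{equation}\label{eq:phase}
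m^{-\frac2{2+\gamma}}+k^{-\frac2{2+\theta}}+N^{-\frac2{4+\theta}},\qquad
\theta=\begin{cases}0,&\beta\le2,\\ \gamma(1-2/\beta),&\beta>2.\end{cases}
\end{equation}
The logarithms match as well, except when $\beta=2$, or when $\gamma=0$ and $\beta>2$. The lower bound allows adaptively chosen evaluation points.

\paragraph{Smooth maps}
For $s$-H\"older maps, the entropy of $\TT$ leads to the rate $m^{-2s/(2s+d_\Y+d_\V)}$. Theorem~\ref{thm:holder} improves this to $m^{-2s/(2s+d_\Y)}$, the classical rate for scalar regression on $\Y$, for a large family of translation invariant kernels.

\subsection{Outline}
\begin{itemize}
\item Sections~\ref{sec:prelim} and~\ref{sec:setup} fix notation and define the estimators.
\item Section~\ref{sec:upper} states the upper bounds, which are proved in Appendix~\ref{app:upper}.
\item Section~\ref{sec:lower} states the lower bounds, which are proved in Appendix~\ref{app:lower}.
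\end{itemize}

\subsection{Related literature}
The regression view of conditional mean embeddings that we use is that of \cite{PM}. The loss behind \eqref{eq:old} appears in \cite{HLZ} and, for the energy kernel, in engression \cite{SM}. Rates for neural engression are given in \cite{HXZ,CGS} and localized in \cite{TLX}. For scalar responses, Chai, Fan and Gu \cite{CFG} prove an oracle inequality of the form \eqref{eq:old}. These analyses attach separate reference samples to each observation. Wang, Song and Yang \cite{WSY} obtain fast rates with fixed $n$ by using generators that are monotone in a scalar latent variable, one coordinate at a time. We assume neither monotonicity nor identifiability.

The closest lower bound is that of Song, Ma, Yang and Shao \cite{SMYS}. They determine the separation rates for testing which of two generators is better, under adaptive sampling. The rate is $m^{-1}\vee N^{-1/2}$ when one generator is correct, so the term $N^{-1/2}$ in our lower bound is in essence theirs. Our construction uses the same mechanism, in which the sign of a generator's deviation varies across regions of $\Y$. We use many maps and control their two diameters separately. This produces the exponent $2/(4+\theta)$.

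Several of our tools are established ones. Sharing simulation draws among observations is studied, asymptotically and for parametric models, in econometrics \cite{AGHL}. For unconditional generators, an MMD error $k^{-1/2}$ from $k$ simulated points is familiar from \cite{BBDG}. The mixing step is Audibert's star algorithm \cite{Aud}, analyzed for general classes with an exactly computable square loss in \cite{LRS}; see \cite{DZ} for aggregation of distributional regression models. Estimation over nets, paired with Fano's inequality, is classical \cite{YB}. Rates governed by regularity in $y$ alone are known for local averaging \cite{Pic} and for kernel ridge estimates of the embedding \cite{LMMG}, neither of which returns a map from a prescribed class.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation and definitions}
The spaces $\Y,\U,\V$ are Borel subsets of separable Hilbert spaces. As in \cite{MHST}, we assume that estimators and suprema are measurable and that classes may be replaced by countable dense subclasses. Essential suprema then become suprema after all maps are redefined on a common null set, so $\|\cdot\|_\infty$ always denotes a supremum.

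The entropy $\Hf(\delta,\mathcal A)$ is the logarithm of the least number of sets of $\|\cdot\|_\infty$-diameter at most $\delta$ that cover $\mathcal A$. We put
\[
h_q(\delta):=\delta^{-q}\log(e/\delta),\qquad h_\infty:=\infty,\qquad \psi_q(x):=\big(\log(ex)/x\big)^{2/q}.
\]
An error term whose sample size is infinite is read as zero. Constants $c,C$ may change between occurrences.

\subsection{Mean embeddings and mixtures of maps}
The kernel $K$ is measurable, has a separable reproducing kernel Hilbert space $\KK$, and is normalized so that $K(u,u)\le1$. Write $\Phi(u):=K(u,\cdot)$ and
\[
F_\T(y,v):=\Phi(\T(y,v)),\qquad g_\T(y):=\int F_\T(y,v)\,\eta_\V(\dd v),\qquad g^\dagger(y):=\int\Phi(u)\,\nu(\dd u\mid y).
\]
Let $\F_\TT:=\{F_\T:\T\in\TT\}$ and $\G_\TT:=\{g_\T:\T\in\TT\}$. With $\|\cdot\|_2$ the norm of $L^2(\Y,\KK;\nu_\Y)$, we have $\DD(\T)=\|g_\T-g^\dagger\|_2^2$. For bounded $g:\Y\to\KK$, set $\phi_g(y,u):=\|\Phi(u)-g(y)\|_\KK^2$. Since $\Phi(u)-g^\dagger(y)$ is conditionally centered,
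\begin{equation}\label{eq:pyth}
\nu\phi_g-\nu\phi_{g^\dagger}=\|g-g^\dagger\|_2^2 ,\qquad\text{where }\nu f:=\int f\,\dd\nu.
\end{equation}

A \emph{mixture} is a finitely supported probability $\pi$ on $\TT$, and we identify $\T$ with $\delta_\T$. To sample from $\pi$, draw $\T\sim\pi$ and return $\T(y,v)$. This is again a triangular map once a uniform variable is appended to the reference. Its embedding is $g_\pi:=\sum_\T\pi(\T)g_\T$ and its error is $\DD(\pi):=\|g_\pi-g^\dagger\|_2^2$.

\section{Problem setup}\label{sec:setup}

We observe i.i.d.\ samples $(y_i,u_i)_{i\le m}$ from $\nu$, with empirical measure $\nu^m$. We also have an independent \emph{pool} of $k\in\NN\cup\{\infty\}$ i.i.d.\ samples from $\eta_\V$, with empirical measure $\eta^k$, where $\eta^\infty:=\eta_\V$. Define $g^k_\T$ and $g^k_\pi$ as above with $\eta^k$ in place of $\eta_\V$, and put
\[
W^\infty(\T,\Sm):=\frac1m\sum_{i=1}^m\big\langle\Phi(u_i)-g^k_\T(y_i),\,\Phi(u_i)-g^k_\Sm(y_i)\big\rangle_\KK .
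\]
For finite $k$ this is a finite sum of kernel values and needs $mk$ evaluations of each map. To use only $mn$ evaluations, with $2\le n<\infty$, draw $v_{ij}$ independently from $\eta^k$ and put
\[
W^n(\T,\Sm):=\frac1{mn(n-1)}\sum_{i=1}^m\sum_{j\ne l}\big\langle\Phi(u_i)-F_\T(y_i,v_{ij}),\,\Phi(u_i)-F_\Sm(y_i,v_{il})\big\rangle_\KK .
\]
For $n\in\{2,3,\dots,\infty\}$, the training loss is $\Mh(\pi):=\sum_{\T,\Sm}\pi(\T)\pi(\Sm)W^n(\T,\Sm)$. Fix a deterministic subclass $\Sub\subseteq\TT$.

\begin{problem}[Pooled minimization]\label{prob:erm}
Find $\Th\in\Sub$ that minimizes $\Mh$ over $\Sub$ to within $1/m$.
\end{problem}

\begin{problem}[Mixing step]\label{prob:star}
Given $\Th$, find $\pit$ that minimizes $\Mh$ to within $1/m$ over
\[
\big\{(1-\lambda)\delta_{\Th}+\lambda\delta_\Sm:\ \Sm\in\Sub,\ \lambda\in[0,1]\big\}.
\]
\end{problem}

The two estimators of \cite{MHST} solve Problem~\ref{prob:erm} with $\Sub=\TT$ and $k=\infty$. Finite $n$ gives $\Th^{m,n}$, which consumes $mn$ reference samples, and $n=\infty$ gives its idealized version.

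\section{Error analysis of the pooled estimators}\label{sec:upper}

\subsection{Assumptions and setup}

\begin{assumption}\label{ass}
There are $A\ge1$, $\gamma\in[0,\infty)$ and $\beta\in[\gamma,\infty]$ such that, for $\delta\in(0,1]$:
\begin{enumerate}
\item \emph{(Entropy of the embeddings)} $\Hf(\delta,\G_\TT)\le Ah_\gamma(\delta)$.
\item \emph{(Entropy of the maps)} $\Hf(\delta,\F_\TT)\le Ah_\beta(\delta)$.
\end{enumerate}
\end{assumption}

\begin{remark}
Averaging over $v$ is a contraction, so item~2 implies item~1 with $\gamma=\beta$. The exponent $\gamma$ can be smaller, because many maps generate the same conditionals. Item~2 is void if $\beta=\infty$.

The hypotheses of \eqref{eq:old} make $\T\mapsto F_\T$ Lipschitz for the norm in which the entropy of $\TT$ is bounded. They therefore imply Assumption~\ref{ass} with $\beta=\gamma<1$. We do not need $\Phi$ to be Lipschitz. If it is $\alpha$-H\"older and $\TT$ has entropy exponent $\gamma_0$, then $\beta=\gamma_0/\alpha$ is admissible. This covers the energy kernel on bounded sets, with $\alpha=1/2$.
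\end{remark}

\subsection{Average conditional estimation error bounds}

\begin{theorem}[Sharp oracle inequality]\label{thm:sharp}
Suppose Assumption~\ref{ass} holds with $\beta=\gamma<2$, and take $\Sub=\TT$. For $t>0$ let
\[
\rho^2:=\frac{A+t}k,\qquad r^2:=\Big(\frac{A\log(em)}m\Big)^{\frac2{2+\gamma}}+\frac tm+\sqrt{\frac{A+t}{mn}} .
\]
Then, with probability at least $1-3e^{-t}$,
\begin{equation}\label{eq:oracle}
\DD(\pit)\le(\EB+C\rho)^2+Cr^2\qquad\text{and}\qquad \DD(\Th)^{1/2}\le\EB+C(\rho+r),
\end{equation}
where $C$ depends only on $\gamma$. If $k=n=\infty$, only item~1 of Assumption~\ref{ass} is needed.
\end{theorem}

\begin{remark}[Comparison with \eqref{eq:old}]
Taking $n=\infty$ gives \eqref{eq:new}. Up to logarithms, a bound of order $\EB^2+m^{-2/(2+\gamma)}$ requires $m^{4/(2+\gamma)}$ reference samples in \eqref{eq:old}. Theorem~\ref{thm:sharp} reaches it with $m^{2/(2+\gamma)}$ reference samples and the same number of evaluations. In particular, if $\eta_\V=\nu_\U$, the responses from one half of the data can serve as the pool for the other half, and no further samples are needed.

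Taking $k=\infty$ gives $\DD(\pit)\le\EB^2+Cr^2$ with exactly the samples and evaluations of $\Th^{m,n}$. The guarantee for a single new observation in \cite[Sec.~3]{MHST} takes an inequality with constant one as its hypothesis, and this supplies one at the fast rate.
\end{remark}

For richer classes we minimize over a net. Call $\Sub\subseteq\TT$ an \emph{$\epsilon$-skeleton} if $\log|\Sub|\le Ah_\gamma(\epsilon)$ and every element of $\G_\TT$ is within $\epsilon$ of $\G_\Sub$ in $\|\cdot\|_\infty$. Skeletons exist by Assumption~\ref{ass} and do not depend on the data. With $\theta$ as in \eqref{eq:phase}, define
\[
\R(m,k,N):=\psi_{2+\gamma}(m)\vee\begin{cases}k^{-1}\vee N^{-1/2},&\beta<2,\\ \psi_{2+\theta}(k)\vee\psi_{4+\theta}(N),&\beta>2.\end{cases}
\]

\begin{theorem}[General entropy exponents]\label{thm:all}
Suppose Assumption~\ref{ass} holds with $\beta<2$, or with $\beta>2$ and $\gamma>0$. Let $\Sub$ be an $\epsilon$-skeleton with $\epsilon^2=\R(m,k,mn)$. Then, for $t>0$, with probability at least $1-3e^{-t}$,
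\[
\DD(\Th)^{1/2}\le\EB+C\sqrt{(1+t)\,\R(m,k,mn)},
\]
where $C$ depends only on $A,\gamma,\beta$. In particular, $\EE\DD(\Th)\le C\,\R(m,k,mn)$ if $\EB=0$.
\end{theorem}

\begin{remark}
Since $\theta\le\gamma$, a pool of size $k=m$ never slows the rate $\psi_{2+\gamma}(m)$. If $\beta=\gamma>2$, then $4+\theta=2+\gamma$, so $n=2$ evaluations per observation suffice as well. If $\beta=\infty$, we obtain an estimator with finitely many evaluations under an assumption on $\G_\TT$ alone, a setting in which \cite{MHST} treats only $n=\infty$. We make no claim that skeletons can be constructed efficiently.
\end{remark}

In the last upper bound, $C^s$ is the space of functions with bounded derivatives up to order $q=\lceil s\rceil-1$, those of order $q$ being $(s-q)$-H\"older.

\begin{theorem}[Smooth maps]\label{thm:holder}
Let $\Y=[0,1]^{d_\Y}$, $\V=[0,1]^{d_\V}$ and $\U=\RR^{d_\U}$. Let $\Sub=\TT$ be a bounded subset of $C^s(\Y\times\V,\U)$, with $s\ge1$ and $s>(d_\Y\vee d_\V)/2$. Suppose that $K(u,u')=\int\cos(\omega\cdot(u-u'))\,\Lambda(\dd\omega)$ for a probability measure $\Lambda$ with a finite moment of order $2\vee d_\Y$. Then \eqref{eq:oracle} holds with probability at least $1-3e^{-t}$ for
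\[
\rho^2:=\frac{1+t}k,\qquad r^2:=m^{-\frac{2s}{2s+d_\Y}}+\frac tm+\sqrt{\frac{1+t}{mn}}+\frac{\log(emn)}{(mn)^{s/(d_\Y+d_\V)}},
\]
with $C$ depending only on $s$, the dimensions, $\Lambda$ and the radius of $\TT$.
\end{theorem}

Gaussian kernels and Mat\'ern kernels of sufficient order satisfy the moment condition. For comparison, a full H\"older ball has entropy exponent $(d_\Y+d_\V)/s$, so \eqref{eq:old} needs $s>d_\Y+d_\V$ and gives at best $m^{-2s/(2s+d_\Y+d_\V)}$. The case $k=\infty$ of Theorem~\ref{thm:holder} improves this for $\Th^{m,n}$ itself.

\subsection{High level strategy}
With fresh reference samples, the loss contains products of target noise and reference noise. Their average has size $(mn)^{-1/2}$ even for two maps with equal conditionals. We avoid this term by conditioning on the pool. The loss with $n=\infty$ is then an \emph{exact} least-squares criterion for the functions $g^k_\T$. The pool enters only through $\sup_\T\|g_\T^k-g_\T\|_2$, which is added to $\DD^{1/2}$ and hence gets squared.

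Three deviation bounds follow: one for the pool, one for the subsampling, and a localized one for the target samples. Together they show that loss differences match risk differences up to an error $r\cdot\mathrm{distance}+r^2$, and two comparisons with midpoints turn this into \eqref{eq:oracle}. For Theorem~\ref{thm:holder} we localize at each frequency $\omega$ separately. At a fixed frequency the embedding is a conditional characteristic function, which is a smooth scalar function of $y$.

\section{Minimax lower bounds}\label{sec:lower}

Let $\U=\RR$ and $K(u,u')=e^{-(u-u')^2/2}$. An \emph{instance} consists of $\nu$, $\eta_\V$, a finite list of maps satisfying Assumption~\ref{ass} with $A=1$, and a skeleton at each scale. A \emph{procedure} is told the length of the list and the indices in each skeleton. It receives $m$ target and $k$ reference samples, and knows $\eta_\V$ if $k=\infty$. It may evaluate each map at up to $N$ points $(y,v)$, chosen adaptively and possibly at random, and it returns a mixture $\pi$. For finite $n$, the estimator of Theorem~\ref{thm:all} is such a procedure with $N=mn$.

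\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\gamma,\beta$ be as in Theorem~\ref{thm:all}. There is $c>0$, depending only on $\gamma$ and $\beta$, such that the following hold for all $m,N\in\NN$, $k\in\NN\cup\{\infty\}$, and every procedure.
\begin{enumerate}
\item On some instance with $\EB=0$, we have $\EE\DD(\pi)\ge c\,\R(m,k,N)$.
\item If $k<\infty$ and $E\in[0,c]$, then on some instance with $\EB=E$, we have $\EE\DD(\pi)\ge(E+ck^{-1/2})^2$.
\end{enumerate}
The terms of $\R$ involving $m$ and $N$ remain lower bounds if the procedure may return arbitrary conditionals $\widehat\nu(\cdot\mid y)$ that depend on its observations, on $y$, and on all the slices $\T(y,\cdot)$ at that $y$.
\end{theorem}

Item~1 shows that Theorem~\ref{thm:all} is optimal under Assumption~\ref{ass}. In particular, the saving in reference samples cannot in general be turned into a saving in evaluations. Item~2 shows that the cross term $\EB/\sqrt k$ in \eqref{eq:new} is necessary.

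\section{Conclusion}
Reference samples and map evaluations limit accuracy at different rates, namely $1/k$ and $1/\sqrt N$ when $\beta<2$. Sharing the reference samples attains both, and mixing two maps removes the constant in front of the bias. For $\beta>2$ both rates depend on the two entropy exponents as in \eqref{eq:phase}. The exact logarithms in the two boundary cases remain open, as does the question of attaining these rates by gradient-based training.

\appendix

\section{Proofs of the results in Section~\ref{sec:upper}}\label{app:upper}

For a nonincreasing $H:(0,1]\to[0,\infty]$, define
\begin{align*}
\af_N(H)&:=\inf_{0<\alpha\le1}\Big\{\alpha+\frac1{\sqrt N}\int_\alpha^1\sqrt{H(\delta)}\,\dd\delta\Big\},\qquad \af_\infty(H):=0,\\
\rf_m(H)&:=1\wedge\inf\Big\{x\in(0,1]:\int_0^x\sqrt{H(\delta)+\log(e/\delta)}\,\dd\delta\le\sqrt m\,x^2\Big\}.
\end{align*}
The last integral divided by $x$ is nonincreasing, so the inequality defining $\rf_m(H)$ holds for all $x\in(\rf_m(H),1]$. Constants are numerical until Section~\ref{app:thms}.

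\subsection{Preliminary results from empirical process theory}
We use three published facts.
\begin{itemize}
\item[(F1)] If $\xi_1,\dots,\xi_N$ are independent and centered in a separable Hilbert space, with $\|\xi_i\|\le b$, then $\PP(\|N^{-1}\sum_i\xi_i\|>x)\le2e^{-Nx^2/(2b^2)}$ \cite[Thm.~3.5]{Pin}.
\item[(F2)] If $\xi$ takes values in $[-b,b]$, then $\EE e^{\lambda(\xi-\EE\xi)}\le e^{\lambda^2b^2/2}$ for all $\lambda\in\RR$ \cite{Hoe}.
\item[(F3)] Let $\mathcal L$ be a class of functions with $|f|\le1$ and $\nu f^2<\varsigma^2$, with $L^2(\nu)$ bracketing numbers $N_{[\,]}(\delta)$. Put $Z=\sup_{f\in\mathcal L}|(\nu^m-\nu)f|$ and $I=\int_0^\varsigma\sqrt{1+\log N_{[\,]}(\delta)}\,\dd\delta$. Then $\EE Z\le C(I/\sqrt m+I^2/(m\varsigma^2))$ \cite[Lem.~3.4.2]{VW}. Moreover, $Z\le2\EE Z+\varsigma\sqrt{2t/m}+8t/(3m)$ with probability at least $1-e^{-t}$ \cite[Thm.~2.3]{Bou}.
\end{itemize}
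The next lemma is the usual chaining bound, in the form we need.

\begin{lemma}[Chaining]\label{lem:chain}
Let $(\Theta,d)$ be a pseudometric space with entropy at most $H$, and let $(X_\vartheta)_{\vartheta\in\Theta}$ be random vectors with $\|X_\vartheta\|\le1$ and $\|X_\vartheta-X_{\vartheta'}\|\le d(\vartheta,\vartheta')$. Suppose that, for all $x>0$,
\[
\PP(\|X_\vartheta\|>x)\le2e^{-Nx^2},\qquad \PP\big(\|X_\vartheta-X_{\vartheta'}\|>x\,d(\vartheta,\vartheta')\big)\le2e^{-Nx^2}.
\]
Then $\sup_\vartheta\|X_\vartheta\|\le C\big(\af_N(H)+\sqrt{(1+t)/N}\big)$ with probability at least $1-e^{-t}$.
\end{lemma}

\begin{proof}
Choose $\alpha$ attaining $\af_N(H)$ to within $N^{-1/2}$. The claim is trivial if $\alpha>1/2$. Otherwise let $\delta_j=2^{-j}$ and let $j_*$ be the largest $j$ with $\delta_{j+1}\ge\alpha$, so that $\delta_{j_*}<4\alpha$. For $0\le j\le j_*$, choose $p_j:\Theta\to\Theta$ with at most $e^{H(\delta_j)}$ values and $d(\vartheta,p_j\vartheta)\le\delta_j$. Put $x_j^2=(2H(\delta_j)+j+t+2)/N$. There are at most $e^{2H(\delta_j)}$ pairs $(p_j\vartheta,p_{j-1}\vartheta)$. Hence, outside an event of probability at most $\sum_j2e^{-j-t-2}\le e^{-t}$, every $\vartheta$ satisfies
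\[
\|X_{p_0\vartheta}\|\le x_0,\qquad\|X_{p_j\vartheta}-X_{p_{j-1}\vartheta}\|\le3\delta_jx_j\quad(1\le j\le j_*).
\]
Then $\|X_\vartheta\|\le4\alpha+3\sum_{j\le j_*}\delta_jx_j$, and $\sum_{j\le j_*}\delta_j\sqrt{H(\delta_j)}\le2\int_\alpha^1\sqrt H$.
\end{proof}

\begin{lemma}[Integration of tail bounds]\label{lem:int}
Let $\Lambda$ be a probability measure, and let $Z_\omega$ be jointly measurable with $\PP(Z_\omega^2>a_\omega+bt)\le e^{-t}$ for all $\omega$ and $t>0$. Then $\int Z_\omega^2\,\dd\Lambda\le\int a_\omega\,\dd\Lambda+2b(1+t)$ with probability at least $1-e^{-t}$.
\end{lemma}

\begin{proof}
The variable $Y_\omega=(Z_\omega^2-a_\omega)_+/b$ satisfies $\EE e^{Y_\omega/2}\le2$. By Jensen's inequality so does $\int Y_\omega\,\dd\Lambda$. Apply Markov's inequality.
\end{proof}

\subsection{Reference sampling and evaluation errors}

\begin{lemma}[Pool]\label{lem:pool}
Suppose that $\{F_\T(y,\cdot):\T\in\Sub\}$ has entropy at most $H_\V$ for every $y$. With probability at least $1-e^{-t}$, every mixture $\pi$ on $\Sub$ satisfies
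\[
\|g^k_\pi-g_\pi\|_2\le C\big(\af_k(H_\V)+\sqrt{(1+t)/k}\big).
\]
\end{lemma}

\begin{proof}
Let $k<\infty$, fix $y$, and put $X_\T=(g^k_\T(y)-g_\T(y))/3$ and $d(\T,\Sm)=\|F_\T(y,\cdot)-F_\Sm(y,\cdot)\|_\infty$. The vectors $X_\T$ and $X_\T-X_\Sm$ are averages of $k$ independent centered terms, of norm at most $2/3$ and $2d(\T,\Sm)/3$ respectively. By (F1), Lemma~\ref{lem:chain} applies with $N=k$. Integrating $\sup_\T\|X_\T\|^2$ against $\nu_\Y$ with Lemma~\ref{lem:int} proves the claim for single maps. Mixtures follow by convexity.
\end{proof}

\begin{lemma}[Subsampling]\label{lem:sub}
Suppose that $\F_\Sub$ has entropy at most $H$. With probability at least $1-e^{-t}$, every mixture $\pi$ on $\Sub$ satisfies
\[
\big|\Mh(\pi)-\nu^m\phi_{g^k_\pi}\big|\le C\big(\af_{mn}(H)+\sqrt{(1+t)/(mn)}\big).
\]
\end{lemma}

\begin{proof}
Since $\nu^m\phi_{g^k_\pi}=\sum\pi(\T)\pi(\Sm)W^\infty(\T,\Sm)$, it suffices to bound $\sup_{\Sub^2}|W^n-W^\infty|$ for $n<\infty$. Condition on the target samples and the pool, so that $\EE W^n=W^\infty$. Give $\Sub^2$ the pseudometric $d=\|F_\T-F_{\T'}\|_\infty\vee\|F_\Sm-F_{\Sm'}\|_\infty$, for which its entropy is at most $2H$. Each inner product in $W^n$ is bounded by $4$, and changes by at most $4d$ between two pairs of maps.

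Following Hoeffding \cite{Hoe}, use each permutation of $\{1,\dots,n\}$ to form $\lfloor n/2\rfloor$ disjoint ordered pairs $(j,l)$. Then $W^n$ is the average, over permutations, of means of $m\lfloor n/2\rfloor\ge mn/3$ independent terms. By Jensen's inequality, (F2) and Chernoff's bound, any such average with terms in $[-b,b]$ deviates from its mean by more than $x$ with probability at most $2e^{-mnx^2/(6b^2)}$. Taking $b=2/5$ and $b=2d/5$ shows that $(W^n-W^\infty)/10$ satisfies the hypotheses of Lemma~\ref{lem:chain} with $N=mn$.
\end{proof}

\subsection{Local fluctuations of the loss}

\begin{lemma}\label{lem:local}
Let $\G$ be a class of maps from $\Y$ to the unit ball of $\KK$, with entropy at most $H$, and let $\bar g\in\G$. Let $X$ be the least $x\ge0$ such that
\[
|(\nu^m-\nu)(\phi_g-\phi_{\bar g})|\le x\,(\|g-\bar g\|_2+x)
\]
for all convex combinations $g$ of two elements of $\G$. Then $\PP\big(X^2>C\rf_m(H)^2+Ct/m\big)\le e^{-t}$ for all $t>0$.
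\end{lemma}

\begin{proof}
The functions $f_g=(\phi_g-\phi_{\bar g})/4$ satisfy $|f_g|\le1$ and $|f_g-f_{g'}|(y,u)\le\|g(y)-g'(y)\|_\KK$. In particular, $\|f_g\|_{L^2(\nu)}\le\|g-\bar g\|_2$. Let $\mathcal L$ consist of all $\mu f_g$ with $g=(1-\lambda)g_1+\lambda g_2$, where $g_1,g_2\in\G$ and $\lambda,\mu\in[0,1]$. Covering $\G$ at scale $\delta/2$, and both intervals at scale $\delta/6$, gives
\[
\Hf(\delta,\mathcal L)\le2H(\delta/2)+2\log(7/\delta),\qquad\delta\in(0,1].
\]
Put $x=\rf_m(H)+\sqrt{t/m}$ and $Z=\sup\{|(\nu^m-\nu)f|:f\in\mathcal L,\ \nu f^2\le x^2\}$. If $x\ge1$, then $Z\le2x^2$. Otherwise apply (F3) with $\varsigma=3x$. Since $\log N_{[\,]}(3\delta)\le\Hf(\delta,\mathcal L)$,
\[
I\le C\int_0^x\sqrt{H(\delta)+\log(e/\delta)}\,\dd\delta\le C\sqrt m\,x^2 .
\]
In both cases $Z\le Cx^2$ with probability at least $1-e^{-t}$. On this event, the choice $\mu=x/(x+\|g-\bar g\|_2)$ gives $|(\nu^m-\nu)f_g|\le Cx(x+\|g-\bar g\|_2)$ for every $g$. Hence $X\le Cx$.
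\end{proof}

\subsection{A general oracle inequality}
Write $K=\int K_\omega\,\Lambda(\dd\omega)$, where $\Lambda$ is a probability measure and the $K_\omega$ are jointly measurable kernels satisfying the conditions of Section~\ref{sec:prelim}. The trivial choice $K_\omega=K$ is always available. Let $g^k_{\pi,\omega}$ be the analogue of $g^k_\pi$ for $K_\omega$.

\begin{proposition}\label{prop:master}
Let $H_\V$ and $H$ be as in Lemmas~\ref{lem:pool} and~\ref{lem:sub}. Suppose that $\{g^k_{\T,\omega}:\T\in\Sub\}$ has entropy at most $H_\omega$ for every $\omega$ and every pool. Put
\[
\rho=\af_k(H_\V)+\sqrt{\frac{1+t}k},\qquad
r^2=\int\rf_m(H_\omega)^2\,\Lambda(\dd\omega)+\frac{1+t}m+\af_{mn}(H)+\sqrt{\frac{1+t}{mn}} .
\]
Then \eqref{eq:oracle} holds with probability at least $1-3e^{-t}$, with a numerical constant $C$ and with $\EB$ replaced by $\inf_{\T\in\Sub}\DD(\T)^{1/2}$.
\end{proposition}

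\begin{proof}
Fix $\Tb\in\Sub$ and write $\bar g=g^k_{\Tb}$ and $\ell(\pi)=\|g_\pi^k-g^\dagger\|_2^2-\|\bar g-g^\dagger\|_2^2$.

\emph{Loss differences.} Condition on the pool, and let $X_\omega$ be the variable of Lemma~\ref{lem:local} for the kernel $K_\omega$, the class $\{g^k_{\T,\omega}\}$ and the center $g^k_{\Tb,\omega}$. Both $\phi_{g^k_\pi}$ and $\|g^k_\pi-\bar g\|_2^2$ are linear in the kernel, so they are the $\Lambda$-averages of their versions for $K_\omega$. Put $X^2=\int X_\omega^2\,\dd\Lambda$. For every mixture $\pi$ of two maps, the Cauchy--Schwarz inequality gives
\[
\big|(\nu^m-\nu)(\phi_{g_\pi^k}-\phi_{\bar g})\big|\le\int X_\omega\big(\|g^k_{\pi,\omega}-g^k_{\Tb,\omega}\|_2+X_\omega\big)\,\dd\Lambda\le X\big(\|g_\pi^k-\bar g\|_2+X\big).
\]
Bound $X$ by Lemma~\ref{lem:int}, and combine this with \eqref{eq:pyth} and Lemmas~\ref{lem:pool} and~\ref{lem:sub}. We obtain $\bar\rho=C\rho$ and $\bar r=Cr\ge m^{-1/2}$ such that, with probability at least $1-3e^{-t}$, every mixture of two maps in $\Sub$ satisfies
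\begin{equation}\label{eq:key}
\|g^k_\pi-g_\pi\|_2\le\bar\rho,\qquad\big|\Mh(\pi)-\Mh(\Tb)-\ell(\pi)\big|\le\bar r\,\|g_\pi^k-\bar g\|_2+\bar r^2 .
\end{equation}
The rest of the argument takes place on this event. Let $E=\DD(\Tb)^{1/2}$.

\emph{The minimizer.} Let $a=\|g^k_{\Th}-\bar g\|_2$, $x=\|g^k_{\Th}-g^\dagger\|_2$ and $x_0=\|\bar g-g^\dagger\|_2\le E+\bar\rho$. Since $\Mh(\Th)\le\Mh(\Tb)+\bar r^2$,
\begin{equation}\label{eq:erm}
x^2-x_0^2=\ell(\Th)\le\bar ra+2\bar r^2 .
\end{equation}
As $a\le x+x_0$, we get $(x-x_0-\bar r)(x+x_0)\le2\bar r^2$, which forces $x\le x_0+2\bar r$. Thus $\DD(\Th)^{1/2}\le E+2\bar\rho+2\bar r$.

\emph{The mixture.} Let $b=\|g^k_{\pit}-g^k_{\Th}\|_2$ and $z=\bar r(a+b)+2\bar r^2$. The midpoints $\pi_1=(\delta_{\Th}+\delta_{\Tb})/2$ and $\pi_2=(\delta_{\Th}+\pit)/2$ are feasible in Problem~\ref{prob:star}. The embeddings $g^k_\pi$ for $\pi=\pi_1,\pi_2,\pit$ all lie within $a+b$ of $\bar g$, so \eqref{eq:key} gives $\ell(\pit)\le\ell(\pi_j)+2z$ for $j=1,2$. By the parallelogram law,
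\[
\ell(\pi_1)=\tfrac12\ell(\Th)-\tfrac14a^2,\qquad \ell(\pi_2)=\tfrac12\ell(\Th)+\tfrac12\ell(\pit)-\tfrac14b^2 .
\]
Add the two inequalities and use $\ell(\Th)\le z$, which follows from \eqref{eq:erm}. This yields
\[
\tfrac32\ell(\pit)\le5z-\tfrac14(a^2+b^2)\le5\bar r(a+b)-\tfrac18(a+b)^2+10\bar r^2\le60\bar r^2 .
\]
Therefore
\[
\DD(\pit)\le\Big(\sqrt{(E+\bar\rho)^2+40\bar r^2}+\bar\rho\Big)^2\le(E+3\bar\rho)^2+80\bar r^2 .
\]
Finally, let $\Tb$ run through a sequence along which $E$ decreases to its infimum. The events on which the two error bounds hold are then decreasing, and each has probability at least $1-3e^{-t}$. So does their intersection.
\end{proof}

\subsection{Proofs of the theorems}\label{app:thms}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Use the trivial decomposition of $K$. Fixing $y$ and averaging over $v$ are contractions for $\|\cdot\|_\infty$, so we may take $H=H_\V=H_\omega=Ah_\gamma$. If $k=n=\infty$, only $H_\omega$ matters, and item~1 of Assumption~\ref{ass} provides it. Since $\gamma<2$ and $\log(e/(xw))\le\log(e/x)\log(e/w)$ for $x,w\in(0,1]$,
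\[
\int_0^x\sqrt{Ah_\gamma(\delta)+\log(e/\delta)}\,\dd\delta\le C\sqrt{A\log(e/x)}\;x^{1-\gamma/2}.
\]
The choice $x=1$ gives $\af_N(H)\le C\sqrt{A/N}$. Next let $x=C'(A\log(em)/m)^{1/(2+\gamma)}$ with $C'\ge1$ large. Either $x>1$, or $\log(e/x)\le\log(em)$ and the integral is at most $\sqrt m\,x^2$. In both cases $\rf_m(H)\le x$. Apply Proposition~\ref{prop:master}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $h=Ah_\gamma(\epsilon)$. We have $\inf_\Sub\DD^{1/2}\le\EB+\epsilon$. With the trivial decomposition we may take $H_\omega=h$ and $H=H_\V=h\wedge Ah_\beta$. Note that, for $q\ge2$ and $x\ge1$,
\begin{equation}\label{eq:psi}
\epsilon^2\ge\psi_q(x)\quad\Longrightarrow\quad\log(e/\epsilon)\le\log(ex)\le x\epsilon^q .
\end{equation}
With $q=2+\gamma$ this gives $h\le Am\epsilon^2$. For $x\in[\epsilon,1]$, Jensen's inequality bounds the integral defining $\rf_m(h)$ by $x\sqrt{h+1+\log(e/x)}\le x\sqrt{3h}$. Hence $\rf_m(h)^2\le3A\epsilon^2$.

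Next, $\af_N(H)\le I/\sqrt N$ with $I=\int_0^1\sqrt H$. If $\beta<2$, then $I\le C$. If $\beta>2$, split the integral at $\delta_*=\epsilon^{\gamma/\beta}\in[\epsilon,1]$ to get
\[
I\le\delta_*\sqrt h+C\delta_*^{1-\beta/2}\sqrt{\log(e/\epsilon)}\le C\epsilon^{-\theta/2}\sqrt{\log(e/\epsilon)} .
\]
For $\beta=\infty$ we have $\delta_*=1$ and the second summand is absent. In all cases, the definition of $\R$ and \eqref{eq:psi} give $I^2/k\le C\epsilon^2$ and $I^2/(mn)\le C\epsilon^4$. Also, $1/m$, $1/k$ and $(mn)^{-1/2}$ are at most $\epsilon^2$. Proposition~\ref{prop:master} thus applies with $\rho^2+r^2\le C(1+t)\epsilon^2$. Integrating the tail gives the bound in expectation.
\end{proof}

In the two excluded cases, we have $I\le C\log^{3/2}(e/\epsilon)$ for $\beta=2$, by splitting at $\epsilon$, and $I\le\sqrt h$ for $\gamma=0$. The same proof then gives the rate $\psi_{2+\gamma}(m)\vee k^{-1}\vee(mn)^{-1/2}$ up to logarithmic factors.

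\begin{proof}[Proof of Theorem~\ref{thm:holder}]
A ball of radius $R$ in $C^s([0,1]^d)$ has entropy at most $C(R/\delta)^{d/s}$ \cite[Thm.~2.7.1]{VW}. The map $\Phi$ is Lipschitz because $\Lambda$ has a second moment. We may therefore take $H_\V=C\delta^{-d_\V/s}$ and $H=C\delta^{-\beta}$, with $\beta=(d_\Y+d_\V)/s$. Since $d_\V<2s$, we have $\af_k(H_\V)\le Ck^{-1/2}$. The choice $\alpha=N^{-1/\beta}$ gives $\af_N(H)\le C(N^{-1/2}+N^{-1/\beta}\log(eN))$.

Now take $K_\omega(u,u')=\cos(\omega\cdot(u-u'))$. Its feature map is $e^{i\omega\cdot u}\in\mathbb C\cong\RR^2$, so
\[
g^k_{\T,\omega}(y)=\int e^{i\omega\cdot\T(y,v)}\,\eta^k(\dd v).
\]
Let $q=\lceil s\rceil-1$. A $y$-derivative of the integrand of order at most $q$ is a finite sum of terms, each equal to $e^{i\omega\cdot\T}$ times at most $q$ factors $i\omega\cdot\partial^\alpha_y\T$ with $|\alpha|\le q$. Each factor has $C^{s-q}$ norm at most $C|\omega|$. The exponential has modulus one and, as $\T$ is Lipschitz, its $(s-q)$-H\"older seminorm is at most $C|\omega|^{s-q}$. The integrand thus has $C^s(\Y)$ norm at most $C(1+|\omega|)^s$, and so does its average under any $\eta^k$.

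Hence $H_\omega=C(1+|\omega|)^{d_\Y}\delta^{-d_\Y/s}$ is admissible. As $d_\Y<2s$ and $\log(e/\delta)\le C\delta^{-d_\Y/s}$,
\[
\rf_m(H_\omega)^2\le C\big((1+|\omega|)^{d_\Y}/m\big)^{\frac{2s}{2s+d_\Y}}\le C(1+|\omega|)^{d_\Y}\,m^{-\frac{2s}{2s+d_\Y}} .
\]
Integrate against $\Lambda$ and apply Proposition~\ref{prop:master}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use Fano's inequality in the following form. Let $J$ be uniform on $\{1,\dots,Q\}$ with $Q\ge16$, and let $Z$ have law $P_j$ given $J=j$. If $\mathrm{KL}(P_j\|P_0)\le\frac14\log Q$ for some $P_0$ and all $j$, then any randomized guess of $J$ from $Z$ is correct with probability at most $\frac14+\frac{\log2}{\log Q}\le\frac12$.

\begin{lemma}\label{lem:lower}
Let $0<\varepsilon\le\Delta\le1$ and $Q\ge16$ satisfy
\begin{equation}\label{eq:cond}
\min\Big\{m\varepsilon^2,\ \frac{k\varepsilon^2}{\Delta^2},\ \frac{N\varepsilon^4}{\Delta^2}\Big\}\le\log Q\le h_\gamma(\varepsilon)\wedge h_\beta(\Delta).
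\end{equation}
Then every procedure has expected error at least $c\varepsilon^2$ on some instance with $\EB=0$. If the first or third entry of the minimum is at most $\log Q$, this also holds for the more general outputs in Theorem~\ref{thm:lower}.
\end{lemma}

\begin{proof}
Put $d=\Delta/2$ and $a=\varepsilon/(2\Delta)\le1/2$, so that $ad=\varepsilon/4$. We build lists of $Q$ maps for which $\G_\TT$ has diameter at most $\varepsilon$ and $\F_\TT$ has diameter at most $\Delta$. By \eqref{eq:cond}, they satisfy Assumption~\ref{ass} with $A=1$. As skeletons we take $\{\T_1\}$ at scales at least $\varepsilon$ and the whole list at smaller scales, so the skeletons carry no information. Recall that $\Phi$ is $1$-Lipschitz. Also, the squared MMD between laws with characteristic functions $\varphi,\varphi'$ is $\EE|\varphi(\zeta)-\varphi'(\zeta)|^2$, where $\zeta\sim N(0,1)$. Below, $J$ is uniform on $\{1,\dots,Q\}$.

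\emph{Step 1: few reference samples.} Suppose that $k\varepsilon^2/\Delta^2\le\log Q$. Let $\V=\{\pm1\}^Q$ and $\T_j(y,v)=d\,v^{(j)}$. Under the reference the coordinates are independent, coordinate $J$ has mean $a$, and the others have mean zero. Fix $b\in[0,1/2]$, and let every target conditional be the law of $d$ times a sign with mean $a+b$. The number $\kappa_0=\|\Phi(d)-\Phi(-d)\|_\KK/2$ satisfies $\kappa_0^2=\EE\sin^2(d\zeta)\in[cd^2,d^2]$. The diameter bounds hold, and
\[
\EB=\kappa_0b,\qquad \DD(\pi)^{1/2}=\kappa_0\big(b+a(1-\pi(\T_J))\big).
\]
Only the reference samples carry information on $J$. Their divergence from the uniform law is at most $ka^2\le\frac14\log Q$. Drawing a guess from $\pi$ and applying Fano's inequality gives $\EE\pi(\T_J)\le1/2$. By Jensen's inequality,
\begin{equation}\label{eq:reflower}
\EE\DD(\pi)\ge(\EB+\kappa_0a/2)^2 .
\end{equation}
Taking $b=0$ proves the lemma in this case. From now on, the first or third entry in \eqref{eq:cond} is at most $\log Q$.

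\emph{Step 2: random maps.} Let $\nu_\Y$ be uniform on $[0,1)$. Let $v=(z,w)$, where $z$ has density $\frac12e^{-|z|}$ and $w$ is independent and uniform on $[0,1)$. This reference may be revealed to the procedure. Divide $[0,1)$ into $L$ equal cells. We will let $L\to\infty$ with all other parameters fixed.

For $j\le Q$ and cells $p,p'$, draw independent fair signs $\sigma_j(p)$ and, given these, independent signs $\xi_j(p,p')$ with mean $a\sigma_j(p)$. Set
\[
\T_j(y,(z,w))=z+d\,\xi_j(p,p')\qquad\text{for }y\in p,\ w\in p',
\]
and let $\T_J$ generate the target, so that $\EB=0$. Let $f_\pm$ be the densities of $z\pm d$ and $\mu_\pm$ their mean embeddings. Put $\mu_0=(\mu_++\mu_-)/2$, $\mu_1=(\mu_+-\mu_-)/2$ and $\kappa=\|\mu_1\|_\KK$. Then, for $y\in p$,
\[
g_{\T_j}(y)=\mu_0+\bar\xi_j(p)\mu_1,\qquad\bar\xi_j(p):=\frac1L\sum_{p'}\xi_j(p,p'),\qquad \kappa^2=\EE\frac{\sin^2(d\zeta)}{(1+\zeta^2)^2}\in[cd^2,d^2].
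\]
By Hoeffding's inequality, the event $\Omega_L=\{\max_{j,p}|\bar\xi_j(p)-a\sigma_j(p)|\le L^{-1/3}\}$ has probability tending to one. On $\Omega_L$, for large $L$, the two diameters are at most $4ad=\varepsilon$ and $2d=\Delta$, as required.

Let $f_0=(f_++f_-)/2$ and $\tau=(f_+-f_-)/(f_++f_-)$. Since $|\log(f_+/f_-)|\le2d$, we have $|\tau|\le\tanh d\le d$. If $y_i$ lies in the cell $p_i$, then $u_i$ has conditional density $f_0(1+\bar\xi_J(p_i)\tau)$. Define a \emph{modified experiment} by conditioning $p_1,\dots,p_m$ to be distinct and giving $u_i$ the density $f_0(1+a\sigma_J(p_i)\tau)$. This changes the joint law of $J$, the signs and the observations by at most $m^2/L+m/\sqrt L=o(1)$ in total variation.

\emph{Step 3: information about $J$.} Work in the modified experiment. Let $Z$ be the record of the procedure's internal randomness, samples, queries and answers, and let $P_j$ be its law given $J=j$. Let $P_0$ be its law when the $u_i$ are instead drawn from $f_0$, independently of everything else. Revealing all the signs, and bounding divergence by $\chi^2$ distance, gives
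\begin{equation}\label{eq:kl1}
\mathrm{KL}(P_j\|P_0)\le ma^2d^2=m\varepsilon^2/16 .
\end{equation}

For a second bound we use the chain rule. The cells $p_i$ are distinct and the signs are fair, so the target samples have the same marginal law under $P_j$ and $P_0$. Given these samples, the signs $\sigma$ are independent under both laws. They are fair, except that $\sigma_j(p_i)$ has mean $b_i=a\tau(u_i)$ under $P_j$. Each query reveals one entry of $\xi$ and multiplies the likelihood by a function of one sign $\sigma$. These signs therefore remain independent given the past.

It follows that the next answer has the same conditional law under $P_j$ and $P_0$, unless it is a new entry $\xi_j(p_i,p')$ for some $i$. In that case, let $\alpha$ be the conditional mean of $\sigma_j(p_i)$ under $P_0$. By Bayes' rule, its conditional mean under $P_j$ is $\alpha'=(\alpha+b_i)/(1+\alpha b_i)$, and
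\[
|\alpha'-\alpha|=\frac{|b_i|(1-\alpha^2)}{1+\alpha b_i}\le2|b_i|\le2ad .
\]
The answer is a sign with mean $a\alpha'$ or $a\alpha$. Its conditional divergence is thus at most $a^2(\alpha'-\alpha)^2/(1-a^2)\le6a^4d^2$. At most $N$ queries concern $\T_j$, so
\begin{equation}\label{eq:kl2}
\mathrm{KL}(P_j\|P_0)\le6Na^4d^2=\tfrac3{32}N\varepsilon^4/\Delta^2 .
\end{equation}
One of the bounds \eqref{eq:kl1} and \eqref{eq:kl2} is at most $\frac14\log Q$. By Fano's inequality, the posterior $\varpi_j=\PP(J=j\mid Z)$ satisfies $\EE\max_j\varpi_j\le1/2$.

\emph{Step 4: error at a new point.} Draw $y_0\sim\nu_\Y$ independently, and let $p_0$ be its cell. Let $\widehat g(y_0)$ be the embedding of the returned conditional at $y_0$, and let $\widehat x$ be $\kappa^{-2}\langle\widehat g(y_0)-\mu_0,\mu_1\rangle_\KK$ clipped to $[-1,1]$. The squared MMD error at $y_0$ is at least $\kappa^2(\widehat x-\bar\xi_J(p_0))^2$, which is a bounded quantity. By Step~2, the largest expected error over the instances in $\Omega_L$ is therefore at least
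\[
\kappa^2\,\EE\big(\widehat x-a\sigma_J(p_0)\big)^2-o(1),
\]
with the expectation taken in the modified experiment.

With probability at least $1-(m+QN)/L$, the cell $p_0$ contains no target sample and was never queried. On this event, given $(Z,J,y_0)$, the variables $(\sigma_j(p_0),\xi_j(p_0,\cdot))_{j\le Q}$ have their prior law. Given $Z$, $y_0$ and these variables, $\widehat x$ is determined and $J$ has law $\varpi$. The conditional variance of $\sigma_J(p_0)$ is then $1-(\sum_j\varpi_j\sigma_j(p_0))^2$. Its average over the fair signs is $1-\sum_j\varpi_j^2\ge1-\max_j\varpi_j$. By Step~3, the last display is at least $\kappa^2a^2/2-o(1)$, which exceeds $c\varepsilon^2$ for large $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We apply Lemma~\ref{lem:lower} once for each nonzero term of $\R$.

\emph{The terms $k^{-1}$ and $N^{-1/2}$.} Take $Q=16$, $\Delta=1/6$, and $\varepsilon=k^{-1/2}/6$ or $\varepsilon=N^{-1/4}/6$. Since $\log16\le\log(6e)$, condition \eqref{eq:cond} holds. With the first choice, $\kappa_0$ is a numerical constant and $a=k^{-1/2}/2$. Hence \eqref{eq:reflower} with $b=E/\kappa_0$ proves item~2.

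For the other terms, let $q\ge2$, $x\ge1$, $c_0\le1/6$ and $\varepsilon=c_0\psi_q(x)^{1/2}$. From $\log(ex)\le2\sqrt x$ we get $\log(e/\varepsilon)\ge\log(ex)/(2q)$, and so
\begin{equation}\label{eq:small}
x\,\varepsilon^{q-\gamma}\le2qc_0^q\,h_\gamma(\varepsilon).
\end{equation}
We will choose $\Delta$ so that $h:=h_\gamma(\varepsilon)\wedge h_\beta(\Delta)\ge c\,h_\gamma(\varepsilon)$, and take $Q=\lfloor e^h\rfloor$. For small $c_0$, we then have $Q\ge16$, and the right side of \eqref{eq:small} is at most $h/2\le\log Q$.

\emph{The term $\psi_{2+\gamma}(m)$.} Take $(x,q)=(m,2+\gamma)$ and $\Delta=\varepsilon$. Then $h=h_\gamma(\varepsilon)$, and the left side of \eqref{eq:small} is $m\varepsilon^2$.

\emph{The terms $\psi_{2+\theta}(k)$ and $\psi_{4+\theta}(N)$, for $\beta>2$ and $\gamma>0$.} Take $\Delta=\varepsilon^{\gamma/\beta}\ge\varepsilon$. Then $h\ge(\gamma/\beta)h_\gamma(\varepsilon)$ if $\beta<\infty$, and $h=h_\gamma(\varepsilon)$ if $\beta=\infty$. Since $\Delta^{-2}=\varepsilon^{\theta-\gamma}$, the left side of \eqref{eq:small} equals $k\varepsilon^2/\Delta^2$ for $(x,q)=(k,2+\theta)$, and $N\varepsilon^4/\Delta^2$ for $(x,q)=(N,4+\theta)$.

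In each case \eqref{eq:cond} holds, which proves item~1 and the final assertion.
\end{proof}

The lower bounds $\psi_{2+\gamma}(m)$, $k^{-1}$ and $N^{-1/2}$ above used no restriction on $\gamma\le\beta$. They therefore also hold in the two boundary cases, where they match the upper bounds of Appendix~\ref{app:upper} up to logarithmic factors.

\end{document}
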